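# Memorizing Long-tail Data Without Composition Gives the Same Scaling Exponent, Up to a Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Ma and Ge showed that when sparse features have power-law frequencies $j^{-\alpha}$, a linear model can memorize rare features and combine them, with test loss about $n^{-(1-1/\alpha)}$. We ask how much of this rate is due to composition. A lookup table, which recognizes only exact repeats of training inputs, turns out to achieve the same exponent on arbitrary targets. For bounded sparsity, composition gains a factor $e^{\Theta(\sqrt{\ln n})}$, which we determine up to $1+o(1)$. The exponents separate exactly when the sparsity parameter reaches order $(\ln n)^\alpha$, and we compute the exponent from there on. Below this threshold, minimum-norm two-layer ReLU networks have the same worst-case exponents on linear and arbitrary targets, both in the sample size and in the weight budget. This rests on a new memorization bound for arbitrary sets of sparse inputs.

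## 1 Introduction

Memorization can help on long-tail data in two ways. A test example may repeat a rare training example (Feldman, 2020). It may also combine rare features that were memorized separately. Zhou, Ma and Ge (2025), whom we cite as ZMG, modeled the second mechanism. Their inputs are sparse vectors with independent power-law features, and both their target and their learner are linear. They bound the loss in distribution and on unseen combinations of features.

Their model invites a control experiment: keep the data and remove composition. The extreme case is a table that stores whole examples. One expects it to do badly, since $k$ features have exponentially many combinations and the table must see each one. In this paper we compute how much it loses.

### 1.1 Our results

Let $s$ be the sparsity parameter of ZMG and let $\alpha>1$.

**Theorem 1 (Informal).** *If $s=o((\ln n)^\alpha)$, a lookup table and a minimum-norm ReLU network both learn every target of at most linear growth with test loss $n^{-(1-1/\alpha)+o(1)}$. No learner has a better exponent, even on linear targets. Once $s$ is of order $(\ln n)^\alpha$, arbitrary targets have a strictly worse exponent than linear ones.*

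For fixed $s$ we find the exact gain from composition (Theorem 2) and the cost of each order of feature interaction (Theorem 3). Theorem 4 gives the phase diagram for growing $s$. Theorem 5 treats networks under any weight budget. It uses Theorem 6: any $N$ ternary vectors with at most $R$ nonzero entries can be memorized with total weight $O(6^R\sqrt N\ln 2N)$.

Below the threshold, then, an in-distribution scaling exponent is no evidence that a model composes.

### 1.2 Related Works

**Long-tail learning curves.** The exponent $1-1/\alpha$ is known for a table over Zipf-distributed items (Hutter, 2021), through occupancy theory (Karlin, 1967; Gnedin et al., 2007). It is also known for linear targets over sparse Zipf features (ZMG; Sous and Winer, 2026). Work on missing mass in feature models concerns unseen *features* (Ayed et al., 2019). We need the mass of unseen *feature vectors*.

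**Counting products.** The factor $e^{c\sqrt{\ln n}}(\ln n)^{-3/4}$ occurs in the count of unordered factorizations (Oppenheim, 1927; Szekeres and Turán, 1933). Our saddle point calculation is modeled on that problem. In approximation theory it is well known that product weights can leave a rate exponent unchanged in infinitely many variables (Cohen and DeVore, 2015; Dũng and Griebel, 2016). Our elementary bound (2) uses the same mechanism.

**Memorization with small weights.** Bubeck et al. (2020) approximately memorize $N$ nearly orthogonal points with total weight $\widetilde O(\sqrt N)$. Long-tail examples share their common features, so they are far from orthogonal. Theorem 6 is exact and assumes only sparsity. Its proof combines the Fourier representation of Barron (1993) with a mixed-norm argument in the style of Littlewood (1930) and hypercontractivity (Bonami, 1970).

## 2 Preliminaries

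**Notation.** For $x\in\{0,\pm1\}^d$, let $|x|$ be the number of nonzero entries, and let $\mathcal X_R=\{x:|x|\le R\}$. We write $\|g\|^2=\mathbb E\,g(x)^2$ and $\|g\|_n^2=\frac1n\sum_i g(x^{(i)})^2$.

**Data.** We use the distribution of ZMG. Coordinates are independent, and $x_j$ equals each of $\pm1$ with probability $p_j/2$, where
$$p_j=\min\{1,(J/j)^\alpha\},\qquad J=\Big(s\Big/\sum_{j\le d}j^{-\alpha}\Big)^{1/\alpha}\asymp s^{1/\alpha}.$$
Let $P(x)$ be the probability of $x$. We observe $n$ independent inputs with labels $y_i=f(x^{(i)})+\xi_i$, where $\xi_i\sim\mathcal N(0,\sigma^2)$.

**Choice of parameters.** We fix $\alpha>1$ and $\sigma\ge0$, and let $n\to\infty$ with $d\ge n$ and $1\lesssim J\le n^{o(1)}$. Constants may depend on fixed parameters. Put
$$\tau=1/\alpha,\quad A=2^{1-\tau}J,\quad L=\tau\ln n,\quad \Lambda=\sqrt{AL},\quad \delta=\sqrt{A/L}.$$
The mean number of active features is $\mu=\sum_jp_j\asymp J$.

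**Target models.** We compare three classes, the last of which contains the other two:
$$\mathcal F_{\rm lin}=\{\langle\beta,x\rangle:\|\beta\|_\infty\le1\},\quad \mathcal F_{\rm bdd}=\{f:|f|\le1\},\quad \mathcal F_{\rm all}=\{f:|f(x)|\le1+|x|\}.$$

**Algorithms.** The *table* $\bar y$ returns the mean label of the training copies of $x$, or $0$ if there are none.

A *network* is a finite sum $h(x)=\sum_i a_i(\langle w_i,x\rangle+b_i)_+$, with total weight $W(h)=\sum_i|a_i|\,\|(w_i,b_i)\|_2$. For $B\in[1,\infty]$ let $\mathcal H_B=\{h:W(h)\le B\}$. Let $\hat h_B$ minimize the training square loss over $\mathcal H_B$, with least total weight among minimizers. It exists by compactness and Carathéodory's theorem.

**Performance measurement.** The minimax test loss and the missing mass are
$$\mathcal E_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2,\qquad M_n=\sum_xP(x)(1-P(x))^n.$$

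## 3 Composition changes the exponent only for long examples

### 3.1 Bounded sparsity

**Theorem 2 (Gain from composition).** *Fix $s$ and let $\sigma=0$. Then $\mathcal E_n(\mathcal F_{\rm lin})\sim\tau\Gamma(1-\tau)Jn^{\tau-1}$. The table is minimax on $\mathcal F_{\rm bdd}$, and*
$$\frac{\mathcal E_n(\mathcal F_{\rm bdd})}{\mathcal E_n(\mathcal F_{\rm lin})}\sim\frac{K}{2^\tau\sqrt\pi}\,\frac{e^{2\Lambda}}{\Lambda^{3/2}},\qquad K=\Big(\frac{e^\gamma A}2\Big)^{A}\prod_{j\ge1}\big[(1-p_j)^\tau+2^{1-\tau}p_j^\tau\big]e^{-A/j},$$
*where $\gamma$ is Euler's constant.*

The gain exceeds every power of $\ln n$ but is smaller than every positive power of $n$.

To interpolate between the two extremes, let $V_r$ be the span of the functions of at most $r$ coordinates. Let $\varepsilon_r$ be the probability that some $g\in V_r$ vanishes on all training inputs but not at a fresh input. This is the probability that noiseless labels leave the test label undetermined when the target is known to lie in $V_r$.

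**Theorem 3 (Cost of interactions).** *Fix $s$. Uniformly in $1\le r\le d$,*
$$\varepsilon_r\asymp n^{\tau-1}\sum_{k=1}^r b_k,\qquad b_k=\frac{A^kL^{k-1}}{k!\,(k-1)!}.$$

For bounded $r$, each additional order costs one logarithm. Once $r\ge2\Lambda$, knowing the order is worth only a constant factor over the table.

### 3.2 Growing sparsity

Let $p(u)=\min\{1,u^{-\alpha}\}$, and define for $z>\tau$
$$\psi(z)=\int_0^\infty\ln\big[(1-p(u))^z+2^{1-z}p(u)^z\big]\,du,\qquad H=-\psi'(1).$$
Here $JH$ is, to leading order for large $J$, the entropy of an example.

**Theorem 4 (Phase diagram).** *For any $\sigma\ge0$ we have $Jn^{\tau-1}\lesssim\mathcal E_n(\mathcal F_{\rm lin})\lesssim J^2n^{\tau-1}$. For $\mathcal F=\mathcal F_{\rm bdd}$ or $\mathcal F_{\rm all}$, the following hold, and the table attains the rates in items 1 and 2.*

1. *If $J=o(\ln n)$, then $\mathcal E_n(\mathcal F)=n^{\tau-1}e^{(2+o(1))\Lambda}=n^{\tau-1+o(1)}$.*
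2. *If $J/\ln n\to\lambda\in(0,\infty)$, then $\mathcal E_n(\mathcal F)=n^{-\rho(\lambda)+o(1)}$, where*
$$\rho(\lambda)=\max_{\tau<z\le1}\{1-z-\lambda\psi(z)\}<1-\tau.$$
*Moreover, $\rho(\lambda)>0$ if and only if $\lambda<1/H$.*
3. *If $\liminf J/\ln n>1/H$, then $\mathcal E_n(\mathcal F)\ge1-o(1)$.*

Passing to subsequences, the gain from composition is $n^{o(1)}$ if and only if $s=o((\ln n)^\alpha)$. This threshold lies inside the polylogarithmic range that ZMG allow.

### 3.3 Fully connected networks

A network has no additive structure built in. Unlike a table, it can also make large errors on unseen inputs, and it must spend weight on what it stores. Neither effect changes the exponents.

**Theorem 5 (Scaling law for networks).**

1. *Let $J=o(\ln n)$, $\sigma\ge0$ and $B=B_n\in[1,\infty]$. For each of the three classes $\mathcal F$,*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat h_B-f\|^2=n^{o(1)}\big(n^{-(1-1/\alpha)}+B^{-2(\alpha-1)}\big).$$
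*The lower bound holds for every estimator with values in $\mathcal H_B$.*
2. *If $\sigma=0$, $B=\infty$ and $\mathcal F=\mathcal F_{\rm lin}$, the same holds for all $J\le n^{o(1)}$.*

Up to $n^{o(1)}$, item 1 extends the in-distribution rate of ZMG to a nonlinear learner and arbitrary targets. It also allows noise for every $\alpha>1$, where they require $\alpha>2$. By item 2 and Theorem 4, the same network starts to profit polynomially from a noiseless linear target exactly at $s\asymp(\ln n)^\alpha$.

**Theorem 6 (Memorizing sparse inputs).** *Let $R\ge1$ be an integer, let $T\subseteq\mathcal X_R$ have $N\ge1$ points, and let $y:T\to[-1,1]$. Some network $h$ equals $y$ on $T$ and satisfies*
$$W(h)\le C\,6^R\sqrt N\ln(2N),\qquad \max_{\mathcal X_R}|h|\le3+2\log_2(RN),$$
*where $C$ is an absolute constant.*

There is no dependence on $d$. The order $\sqrt N$ is necessary already for $R=1$, by (6) below.

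## 4 Proof idea

Define
$$U_n=\sum_x\min\{P(x),1/n\},\qquad\Phi(z)=\sum_xP(x)^z=\prod_{j\le d}\big[(1-p_j)^z+2^{1-z}p_j^z\big].$$
Since $(1-P)^n\le\min\{1,1/(nP)\}$, for $0<z\le1$ we have
$$M_n\le U_n\le n^{z-1}\Phi(z).\tag{1}$$
The product $\Phi(z)$ stays bounded whenever $\sum_jp_j^z$ does. This is why whole examples inherit the exponent of single features.

For $J=o(\ln n)$, take $z=\tau(1+\delta)$. Then
$$\ln\Phi(z)\le2^{1-z}\sum_jp_j^z\le A(1+1/\delta)=A+\Lambda,\qquad U_n\le n^{\tau-1}e^{2\Lambda+A}.\tag{2}$$
The matching lower bound comes from examples with about $\Lambda$ active features whose combination has probability about $1/n$. The exact constant comes from Mellin inversion of $\Phi$.

The upper bound on the exponent does not need independence. Suppose each set $S$ of features is jointly active with probability at most $C^{|S|}|S|!\prod_{j\in S}j^{-\alpha}$. Then $\Phi(z)\le\sum_k(k!)^{z-1}(2C^z\zeta(\alpha z))^k<\infty$ for $\tau<z<1$, and (1) applies.

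For networks, (2) says that the sample has only $N=n^{\tau+o(1)}$ distinct inputs. Theorem 6 fits them with squared weight $n^{\tau+o(1)}$, and a norm-based bound gives test loss about $W^2/n$.

To prove Theorem 6, we sort features by the number of points that contain them. Features of rank about $m$ occur in $O(RN/m)$ points each. We show that $m$ features with $\Delta$ points each can be handled together at weight about $\sqrt{m\Delta}$. Every dyadic scale therefore costs about $\sqrt N$.

## 5 Conclusions

In this model, composition improves the in-distribution exponent only when an example has $\Omega(\ln n)$ active features. The subpolynomial gain below that threshold can still be large at practical sample sizes.

The picture out of distribution is different. If a set $S$ of features is forced to be active at test time, every learner has worst-case loss at least $1-n\prod_{j\in S}p_j$ on $\mathcal F_{\rm bdd}$, by the argument of Lemma A.1. So it is the out-of-distribution guarantees of ZMG that a table cannot approach.

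Our network results concern global minimizers, and we do not analyze training dynamics. We also do not know whether networks attain $\rho(\lambda)$ above the threshold, where the factor $6^R$ becomes polynomial in $n$.

## A Proofs for the minimax results

### A.1 Proof overview

The first two lemmas bound the losses, and the next two evaluate the missing mass. Here $R$ is the cutoff from Lemma C.1.

**Lemma A.1.** *We have $\mathcal E_n(\mathcal F_{\rm bdd})\ge M_n$, and the table attains this bound when $\sigma=0$. On $\mathcal F_{\rm all}$ its expected loss is at most $((R+1)^2+2\sigma^2)U_n+n^{-10}$.*

**Lemma A.2.** *We have $(1+o(1))\tau\Gamma(1-\tau)Jn^{\tau-1}\le\mathcal E_n(\mathcal F_{\rm lin})\lesssim J^2n^{\tau-1}$. The lower bound is attained for fixed $s$ and $\sigma=0$.*

**Lemma A.3.** *For fixed $s$, $M_n\sim\tau\Gamma(1-\tau)KA\,n^{\tau-1}e^{2\Lambda}/(2\sqrt\pi\Lambda^{3/2})$.*

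**Lemma A.4.** *If $J=o(\ln n)$, then $M_n\ge n^{\tau-1}e^{(2-o(1))\Lambda}$.*

For a ternary vector $v$, which we call a pattern, write $v\preceq x$ if $x$ agrees with $v$ on the support of $v$. Then
$$q(v):=\mathbb P(v\preceq x)\le\prod_{j:v_j\ne0}\Big(\frac A{2j}\Big)^\alpha,\tag{3}$$
with equality if the support lies above $J$. Let $N_k(u)$ count the patterns with $|v|=k$ and $q(v)\ge1/u$.

**Lemma A.5.** *Fix $s$. Uniformly for $1\le k\le2\Lambda$:*

1. *$N_k(ne^y)\lesssim n^\tau b_k\,e^{\tau(1+k/L)y}$ for $y\ge0$.*
2. *For a large constant $j_0$ and a constant $\kappa$, there are $\gtrsim n^\tau b_k$ patterns supported on $\{j\ge j_0\}$ with $|v|=k$ and $1/(\kappa n)\le q(v)<1/n$.*

### A.2 Proof of main results

**Proof of Theorem 2.** Combine Lemmas A.1–A.3 with $A/(2J)=2^{-\tau}$. ∎

**Proof of Theorem 3.** First let $r\le2\Lambda$. Call the coordinates below $j_0$ the head and the others the tail. For large $j_0$, the tail equals $v$ with probability at least $q(v)/2$.

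For the lower bound, take $v$ from Lemma A.5(2) with $k\le r$. The function $\mathbf 1\{v\preceq\cdot\}$ lies in $V_r$ and vanishes on the sample with probability at least $(1-1/n)^n\ge1/4$. Sum over the disjoint events that the tail of the fresh input equals $v$.

For the upper bound, fix a head $a$, of probability $\pi_a$. For $g\in V_r$, the function $g(a,\cdot)$ is a linear combination of the indicators $\mathbf 1\{v\preceq\cdot\}$ with $|v|\le r$. Suppose $g$ vanishes at $(a,v)$ for every such $v\preceq t$. By induction on $|v|$ the corresponding coefficients vanish, so $g(a,t)=0$. An undetermined input therefore has a subpattern $(a,v)$ missing from the sample. There are boundedly many heads, so
$$\varepsilon_r\le\sum_a\sum_{|v|\le r}\pi_aq(v)\big(1-\pi_aq(v)/2\big)^n\lesssim\sum_{|v|\le r}\min\{q(v),1/n\}.$$
The last sum equals $\frac1n+\frac1n\sum_{k=1}^r\int_0^\infty e^{-y}N_k(ne^y)\,dy$. Lemma A.5(1) gives the claim, since $k/L\to0$ and $\tau<1$.

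Now let $r>2\Lambda$, so that $\varepsilon_{\lfloor2\Lambda\rfloor}\le\varepsilon_r\le M_n$. Since $b_{k+1}/b_k=\Lambda^2/(k(k+1))$, the terms with $k\le2\Lambda$ carry a constant fraction of the series. In terms of the modified Bessel function, $\sum_{k\ge1}b_k=\delta I_1(2\Lambda)\asymp e^{2\Lambda}\Lambda^{-3/2}$. Lemma A.3 finishes the proof. ∎

**Proof of Theorem 4.** The linear rate is Lemma A.2. Item 1 follows from (2) and Lemmas A.1 and A.4, because $A+\ln(R+1)=o(\Lambda)$.

Fix $z>\tau$. The function $\ln[(1-p)^z+2^{1-z}p^z]$ is bounded, is monotone on each side of $p=2/3$, and is $O(p^{\min(z,1)})$. Comparing a sum with an integral gives
$$\ln\Phi(z)=J\psi(z)+O(1).\tag{4}$$
The indices above $d$ contribute $o(1)$ here because $d\ge n$. The function $\psi$ is convex and differentiable, is nonnegative on $(\tau,1]$, vanishes at $1$, and tends to infinity as $z\downarrow\tau$. The stated properties of $\rho$ follow. The upper bound in item 2 follows from (1), (4) and Lemma A.1.

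For the lower bound, put $Y=-\ln P(x)$. By (4), $\ln\mathbb Ee^{(1-z)Y}/\ln n\to\lambda\psi(z)$ for $z>\tau$. By monotonicity the limit is $+\infty$ for $z\le\tau$. This limit is lower semicontinuous, differentiable on its domain, steep, and finite near $z=1$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives
$$\liminf\frac{\ln\mathbb P(Y>\ln n)}{\ln n}\ge-\inf_{y>1}I(y),\qquad I(y)=\sup_{z>\tau}\{(1-z)y-\lambda\psi(z)\}.$$
We have $I(\lambda H)=0$. For $y\ge\lambda H$ the supremum can be restricted to $z\le1$, so $I$ is continuous and nondecreasing there. Hence $\inf_{y>1}I(y)=\rho(\lambda)$. Finally, $M_n\ge\mathbb P(Y>\ln n)/4$.

For item 3, we have $1-M_n\le\sum_xP(x)\min\{1,nP(x)\}\le n^{z-1}\Phi(z)$ for $z\in[1,2]$. By (4), this tends to $0$ for $z$ slightly above $1$. ∎

### A.3 Detailed proofs

We use two elementary facts, for $p\in(0,1]$ and $Z\sim\mathrm{Bin}(n,p)$:
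$$0\le e^{-np}-(1-p)^n\le\frac1n,\qquad\mathbb E\frac{\mathbf 1\{Z\ge1\}}Z\le2\min\Big\{1,\frac1{np}\Big\}.\tag{5}$$

**Proof of Lemma A.1.** Give $f$ independent uniform signs as its values. Every learner then has mean squared error at least $1$ at each unseen input, which proves the lower bound.

If $Z$ counts the training copies of $x$, the table's mean squared error at $x$ is $f(x)^2(1-P(x))^n+\sigma^2\mathbb E[\mathbf 1\{Z\ge1\}/Z]$. Average over $x$, using (5) and Lemma C.1. ∎

**Proof of Lemma A.2.** The function $pe^{-np}$ is unimodal and at most $1/n$. The indices above $d$ have total frequency $O(J^\alpha n^{1-\alpha})=o(n^{\tau-1})$. Hence
$$\sum_jp_je^{-np_j}\sim\int_0^\infty(J/u)^\alpha e^{-n(J/u)^\alpha}du=\tau\Gamma(1-\tau)Jn^{\tau-1}.$$
If the $\beta_j$ are independent uniform signs, each unseen feature adds $p_j$ to the loss of any learner. With (5), this proves the lower bound.

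For the upper bound, estimate $\beta_j$ by averaging $y_ix_j^{(i)}$ over the examples that contain feature $j$, or by $0$ if there are none. Given column $j$, these terms are independent, with mean $\beta_j$ and variance at most $\mu+\sigma^2$. By (5), the loss is $\lesssim J\sum_j\min\{p_j,1/n\}\lesssim J^2n^{\tau-1}$.

For fixed $s$ and $\sigma=0$, output $\beta_j$ when the data determine it and $0$ otherwise. Fix a large $k$ and let $p_{>k}=\sum_{j>k}p_j$. With probability $1-e^{-\Omega(n)}$, all of $\{\pm1\}^k\times\{0\}^{d-k}$ is sampled, which determines $\beta_1,\dots,\beta_k$. As in ZMG, an example whose only feature above $k$ is $j$ then determines $\beta_j$. The loss is thus at most $e^{-\Omega(n)}+\sum_jp_je^{-np_j(1-p_{>k})}$. Let $n\to\infty$ and then $k\to\infty$. ∎

**Proof of Lemma A.3.** Put $z=\tau(1+\omega)$ and $\omega=\delta+it$. By (5) and Mellin inversion of $e^{-y}$,
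$$M_n=\frac{\tau n^{\tau-1}}{2\pi}\int_{\mathbb R}Q(\omega)e^{L\omega+A/\omega}dt+O(1/n),\qquad Q(\omega)=\Gamma(1-z)\Phi(z)e^{-A/\omega}.$$

We first control $Q$. Let $a(\omega)=A(A/2)^\omega$, so that $2^{1-z}p_j^z=a(\omega)j^{-1-\omega}$ for $j\ge J$. Write
$$\Phi(z)=\exp\Big(a(\omega)\sum_{j\le d}j^{-1-\omega}\Big)\prod_{j\le d}g_j(z),\qquad g_j(z)=\big[(1-p_j)^z+2^{1-z}p_j^z\big]e^{-a(\omega)j^{-1-\omega}}.$$
For $\tau\le\operatorname{Re}z\le1$ we have $g_j(z)=1+O(j^{-2}+\min\{1,|z|j^{-\alpha}\})$. So the product has modulus at most $e^{O(1+|z|^\tau)}$ and converges locally uniformly as $d\to\infty$.

The sum in the exponent differs from $\zeta(1+\omega)$ by at most $d^{-\delta}/\delta=o(1)$. It is classical that $\zeta(1+\omega)-1/\omega$ is $O(\ln(2+|t|))$ for $0\le\operatorname{Re}\omega\le1$, and tends to $\gamma$ as $\omega\to0$. Also, $(a(\omega)-A)/\omega$ is bounded and tends to $A\ln(A/2)$. Since $\Gamma$ decays exponentially on vertical lines,
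$$|Q(\omega)|\lesssim e^{-c|t|},\qquad Q(\omega)=\Gamma(1-\tau)K+o(1)\quad\text{as }\omega\to0.$$

Now substitute $t=\delta v$, so that $L\omega+A/\omega=2\Lambda-\Lambda v^2/(1+iv)$. Its real part is $2\Lambda-\Lambda v^2/(1+v^2)$. The range $|v|>1$ therefore contributes $O(e^{3\Lambda/2})$ to the integral. On $|v|\le1$, rescale $v$ by $\sqrt\Lambda$ and apply dominated convergence. The integral is $(1+o(1))\Gamma(1-\tau)K\,\delta e^{2\Lambda}\sqrt{\pi/\Lambda}$, and $\delta=A/\Lambda$. ∎

**Proof of Lemma A.4.** Let $k=\lceil\Lambda\rceil$ and $\ell=L-k\ln(2L/A)$. Since $k/L\sim\delta\to0$ and $L/A=\delta^{-2}$, we have $\ell\sim L$. Consider
$$\Omega=\Big\{y\in[L,\infty)^k:\ L\le\sum_i\ln(2y_i/A)\le L+1\Big\}.$$
The substitution $w_i=\ln(y_i/L)$ gives $\operatorname{vol}\Omega\ge(A/2)^kn^\tau\ell^{k-1}/(k-1)!$.

Map each increasing $y\in\Omega$ to the distinct indices $j_i=\lfloor y_i\rfloor+i$. They satisfy $y_i<j_i\le(1+k/L)y_i\le Ae^{L+1}\le d$. Each index set has a preimage of volume at most $1$. After choosing signs, we obtain at least
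$$n^\tau\frac{A^k\ell^{k-1}}{k!\,(k-1)!}=n^\tau e^{(2-o(1))\Lambda}$$
patterns, by Stirling's formula. By (3), each has $e^{-O(A)}/n\le q(v)\le1/n$.

The restriction of $x$ to $\{j>L\}$ equals such a $v$ with probability between $e^{-2\mu}q(v)$ and $1/n$. With probability at least $1/4$, no training input has this restriction. Sum over $v$, and use $A+\mu=o(\Lambda)$. ∎

**Proof of Lemma A.5.** *Item 1.* For $X\ge1$, the number of positive integer $k$-tuples with product at most $X$ is at most
$$X\sum_{j_1\cdots j_{k-1}\le X}\frac1{j_1\cdots j_{k-1}}\le X\frac{(\ln X+k-1)^{k-1}}{(k-1)!}.$$
To see this classical inequality, lay intervals of lengths $1,\frac12,\frac13,\dots$ end to end. The $j$-th ends by $1+\ln j$, so the corresponding boxes are disjoint subsets of a simplex of side $\ln X+k-1$.

Take $X=(A/2)^k(ne^y)^\tau$, noting that the count is zero if $X<1$. By (3),
$$N_k(ne^y)\le n^\tau e^{\tau y}\,b_k\Big(1+\frac{\tau y+Ck}L\Big)^{k-1}.$$
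Item 1 follows because $k^2/L\le4A$.

*Item 2.* Let $u=\kappa n$ with $\kappa\ge1$. Consider the points $y\in[j_0,\infty)^k$ with $\sum_i\ln(2y_i/A)\in[\tau\ln u-1,\tau\ln u]$. In the coordinates $w_i=\ln(y_i/j_0)$ they form the slab $\ell-1\le\sum_iw_i\le\ell$, where $\ell=\tau\ln u-k\ln(2j_0/A)\sim L$. Its volume is $(1+o(1))\ell^{k-1}/(k-1)!$.

The condition $\lfloor y_i\rfloor=\lfloor y_{i'}\rfloor$ confines $(w_i,w_{i'})$ to a set of area at most $\sum_{j\ge j_0}j^{-2}\le2/j_0$. For $k\ge3$, the other coordinates then range over volume at most $\ell^{k-3}/(k-3)!$. Collisions thus remove a fraction at most $(1+o(1))k^4/(j_0L^2)$ of the slab, which is below $1/2$ for large $j_0$. For $k\le2$ they remove a fraction $o(1)$.

Take floors of the remaining points, forget their order, and choose signs. The indices are $O(u^\tau)\le d$, and $(\ell/L)^{k-1}\gtrsim1$. So we get at least $c(\kappa n)^\tau b_k$ patterns with $q(v)\ge1/u$, where $c$ does not depend on $\kappa$. By item 1, only $O(n^\tau b_k)$ of them have $q(v)\ge1/n$. Choose $\kappa$ large. ∎

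## B Proofs for networks

### B.1 Proof overview

For points $t_1,\dots,t_m\in\mathcal X_R$ and independent uniform signs $\epsilon_i$, the contraction inequality gives the standard bound
$$\mathbb E\sup_{h\in\mathcal H_B}\Big|\sum_i\epsilon_ih(t_i)\Big|\le2B\sqrt{m(R+1)}.\tag{6}$$
We need one lemma for memorization and one for generalization.

**Lemma B.1.** *Let $\mathcal Y=\{v\in\{0,\pm1\}^m:|v|\le R\}$, let $I\subseteq[m]$, and let $g:\mathcal Y\to[-2,2]$. Suppose each point in the support of $g$ has a nonzero coordinate in $I$, and each $j\in I$ is nonzero in at most $\Delta$ such points. Then $g$ agrees on $\mathcal Y$ with a network of total weight $O(5^RR^3\sqrt{m\Delta})$.*

**Lemma B.2.** *Fix $f\in\mathcal F_{\rm all}$ and $B\in[1,\infty)$. With probability at least $1-n^{-9}$, all $h\in\mathcal H_B$ satisfy $\|h-f\|^2\lesssim\|h-f\|_n^2+B^2n^{-1+o(1)}$. The $o(1)$ is uniform in $f$ and $B$.*

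### B.2 Proof of main results

**Proof of Theorem 6.** Extend $y$ by zero outside $T$. Order the coordinates by the number of points of $T$ in which they are nonzero, largest first. Coordinate $j$ is then nonzero in at most $RN/j$ points.

Let $\pi_\ell$ set all coordinates $j\ge2^\ell$ to zero, and let $\ell_*=\lfloor\log_2(RN)\rfloor+1$. Define
$$g_\ell(v)=\big(y(v)-y(\pi_{\ell-1}v)\big)\mathbf 1\{v\in\pi_\ell T\},\qquad h(x)=y(0)+\sum_{\ell=1}^{\ell_*}g_\ell(\pi_\ell x).$$
On $T$ the sum telescopes to $y$, and on $\mathcal X_R$ we have $|h|\le1+2\ell_*$.

Lemma B.1 applies to $g_\ell$ with $m=\min\{d,2^\ell-1\}$, $I=\{j\le m:j\ge2^{\ell-1}\}$ and $\Delta=RN/2^{\ell-1}$. Since $m\Delta\le2RN$, the function $h$ agrees on $\mathcal X_R$ with a network of weight $O(\ell_*5^RR^{7/2}\sqrt N)=O(6^R\sqrt N\ln2N)$. ∎

**Proof of Theorem 5.** Take $R$ from Lemma C.1. In item 1 we have $R=o(\ln n)$, so $6^R=n^{o(1)}$.

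*Weight needed to fit the sample.* Let $S$ be the set of distinct training inputs. Up to an additive constant, the training loss is $\|h-\bar y\|_n^2$. Also,
$$\mathbb E\|\bar y-f\|_n^2=\sigma^2\,\mathbb E|S|/n\le\sigma^2U_n\le n^{\tau-1+o(1)}.\tag{7}$$
Let $W_*$ be the least weight of a network equal to $\bar y$ on $S$. Then $W(\hat h_B)\le\min\{B,W_*\}$. With $R'=\max\{R,\max_i|x^{(i)}|\}$, Theorem 6 gives
$$W_*\lesssim6^{R'}\sqrt{|S|}\,\ln(2n)\,\big(1+R'+\max_i|\xi_i|\big).$$
Lemma C.1 gives $\mathbb Ee^{8R'}=n^{o(1)}$, so $\mathbb EW_*^4\le n^{2+o(1)}$. We always have $\|\hat h_B-f\|^2\le n^{o(1)}(1+W_*^2)$. By Cauchy–Schwarz, events of probability $O(n^{-9})$ contribute $o(1/n)$ to the expected loss, and we may discard them.

At most $nU_n$ inputs have $P(x)\ge1/n$. The number of training examples with $P(x)<1/n$ is binomial with mean at most $nU_n$, and $nU_n\ge n^\tau$ by Lemma A.4. So outside an event of probability $O(n^{-9})$, we have $|S|\le3nU_n$, $R'=R$ and $\max_i|\xi_i|\le5\sigma\sqrt{\ln n}$. In that case $W_*\le B_*$ for a deterministic $B_*=n^{\tau/2+o(1)}$.

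*Upper bound for $B\ge B_*$.* Here $\hat h_B$ equals $\bar y$ on $S$ and lies in $\mathcal H_{B_*}$. Lemma B.2 and (7) give expected loss at most $n^{\tau-1+o(1)}$.

*Upper bound for $B<B_*$.* For $1\le u\le n^2$, let $T=\{x\in\mathcal X_R:P(x)\ge1/u\}$. With $z$ as in (2),
$$|T|\le u^z\Phi(z)\le u^\tau n^{o(1)},\qquad\mathbb P\big(P(x)<1/u\big)\le u^{z-1}\Phi(z)\le u^{\tau-1}n^{o(1)}.$$
By Theorem 6, some network $h_0$ equals $f$ on $T$, is bounded by $n^{o(1)}$ on $\mathcal X_R$, and has weight at most $\eta u^{\tau/2}$. Here $1\le\eta=n^{o(1)}$ does not depend on $u$ or $f$.

Choose $u=(B/\eta)^{2\alpha}$. If $B<\eta$ or $T$ is empty, take $h_0=0$. In each case $h_0\in\mathcal H_B$, and using Lemma C.1 outside $\mathcal X_R$,
$$\|h_0-f\|^2\le n^{o(1)}B^{-2(\alpha-1)}+O(n^{-9}).$$
Optimality of $\hat h_B$ gives $\|\hat h_B-f\|_n\le\|h_0-f\|_n+2\|\bar y-f\|_n$. Square this, apply Lemma B.2, and take expectations using (7).

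*Lower bound.* The term $n^{\tau-1}$ comes from Theorem 4. The other term matters only if $B\le n^{\tau/2}$, so assume this.

Let $k=\lceil2J\rceil$ and $m=\lceil64B^2(k+2)\rceil\le d/2$. For $m<j\le2m$, put $t_j=e_1+\dots+e_k+e_j$. Then $P(t_j)\ge e^{-O(J)}p_{2m}$. By (6), there are signs $\beta_j$ with $\sum_j\beta_jh(t_j)\le m/4$ for all $h\in\mathcal H_B$. Hence $\sum_j(h(t_j)-\beta_j)^2\ge m/2$.

Take $f=\sum_{m<j\le2m}\beta_jx_j$, clipped to $[-1,1]$ in the case of $\mathcal F_{\rm bdd}$. Every $h\in\mathcal H_B$ has
$$\|h-f\|^2\ge\tfrac m2e^{-O(J)}p_{2m}=n^{-o(1)}B^{-2(\alpha-1)}.$$

*Item 2.* Let $Z$ be the number of features seen, and let $\beta'$ be the restriction of $\beta$ to them. The network $\langle\beta',x\rangle_+-\langle-\beta',x\rangle_+$ interpolates, so $W_*\le2\sqrt Z$. The variable $Z$ is a sum of independent indicators with mean $O(Jn^\tau)$. Thus $\mathbb EW_*^4\le n^2$, and $W_*^2\lesssim Jn^\tau$ with probability $1-O(n^{-9})$. Apply Lemma B.2 as above. The lower bound is Lemma A.2. ∎

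### B.3 Detailed proofs

**Proof of Lemma B.1.** The restrictions of $\mathcal H_1$ to $\mathcal Y$ form a compact convex set with support function
$$\nu(u)=\sup_{\|(w,b)\|_2\le1}\Big|\sum_{v\in\mathcal Y}u_v(\langle w,v\rangle+b)_+\Big|.$$
By separation, it suffices to show that $\sum_vu_vg(v)\lesssim5^RR^3\sqrt{m\Delta}\,\nu(u)$ for all real $u$. Let $F(w)=\sum_vu_ve^{i\langle w,v\rangle}$.

*Step 1: bounding $F$.* For $w\in[-\pi,\pi]^m$, the number $t=\langle w,v\rangle$ lies in $[-a,a]$, where $a=\pi R$. For $c(t)=\cos(t+\varphi)$, Taylor's formula reads
$$c(t)=c(-a)+c'(-a)(t+a)_++\int_{-a}^ac''(b)(t-b)_+\,db.$$
Each neuron here has norm at most $\pi\sqrt{m+R^2}$. Sum against $u$ and maximize over $\varphi$. This gives $|F(w)|\lesssim R^2\sqrt m\,\nu(u)$, and by periodicity the bound holds on all of $\mathbb R^m$.

*Step 2: bounding its gradient.* For $\epsilon\in\{\pm1\}^m$, the map $t\mapsto F(w+t\epsilon)$ is a trigonometric polynomial of degree at most $R$. Bernstein's inequality gives $|\sum_j\epsilon_j\partial_jF(w)|\le R\sup|F|$. Choose $\epsilon$ to match the signs of the real parts, and then those of the imaginary parts. We get
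$$\sum_j|\partial_jF(w)|\le2R\sup|F|\lesssim R^3\sqrt m\,\nu(u).$$

*Step 3: passing to coefficients.* Average over uniform $w\in[-\pi,\pi]^m$. Parseval's identity and Lemma C.2 give
$$\sum_j\Big(\sum_{v:v_j\ne0}u_v^2\Big)^{1/2}=\sum_j\|\partial_jF\|_{L^2}\le5^R\sum_j\|\partial_jF\|_{L^1}\lesssim5^RR^3\sqrt m\,\nu(u).$$
By the assumption on the support of $g$ and Cauchy–Schwarz,
$$\sum_vu_vg(v)\le2\sum_{j\in I}\ \sum_{v:\,v_j\ne0,\ g(v)\ne0}|u_v|\le2\sqrt\Delta\sum_j\Big(\sum_{v:v_j\ne0}u_v^2\Big)^{1/2}.$$
Combining the last two displays proves the lemma. ∎

**Proof of Lemma B.2.** Take $R=n^{o(1)}$ from Lemma C.1. Apply Lemma C.3 to the functions $h\mathbf 1_{\mathcal X_R}$ and the target $f\mathbf 1_{\mathcal X_R}$. They are bounded by $B(R+1)$, and (6) gives $\mathfrak R_n\le2B\sqrt{(R+1)/n}$. This proves the bound for the loss on $\mathcal X_R$. Since $|h(x)-f(x)|\le2B(1+|x|)$ everywhere, the remaining loss is at most $4B^2n^{-10}$. ∎

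## C Technical lemmas

**Lemma C.1.** *There is a positive integer $R=O(J+\ln n)$ with $\mathbb E[e^{8|x|}\mathbf 1\{|x|>R\}]\le n^{-10}$. If $J=o(\ln n)$, then $R=o(\ln n)$.*

*Proof.* For $\theta>0$, the expectation is at most $\exp(\mu e^{\theta+8}-\theta R)$. Take $e^\theta=e+(\ln n)/\mu$ and $R=\lceil(\mu e^{\theta+8}+10\ln n)/\theta\rceil$. Then $\theta\ge1$, and $\theta\to\infty$ if $J=o(\ln n)$. ∎

The next lemma is a version of Bonami's inequality, with the usual tensorization proof.

**Lemma C.2.** *If $G(w)=\sum_{v\in\mathcal Y}c_ve^{i\langle w,v\rangle}$ and $w$ is uniform on $[-\pi,\pi]^m$, then $\|G\|_{L^2}\le5^R\|G\|_{L^1}$.*

*Proof.* In one variable, write $G=c_0+Z$ and $r^2=|c_1|^2+|c_{-1}|^2$. Then $\mathbb EZ=0$, $\mathbb E|Z|^2=r^2$ and $|Z|^2\le2r^2$. Hence
$$\mathbb E|G|^4\le|c_0|^4+10|c_0|^2r^2+4r^4\le(|c_0|^2+5r^2)^2.$$
In general, write $G=G_0+e^{iw_m}G_1+e^{-iw_m}G_{-1}$. The one-variable bound and Minkowski's inequality give
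$$\|G\|_{L^4}^2\le\|G_0\|_{L^4}^2+5\|G_1\|_{L^4}^2+5\|G_{-1}\|_{L^4}^2.$$
By induction, $\|G\|_{L^4}^2\le\sum_v5^{|v|}|c_v|^2\le5^R\|G\|_{L^2}^2$. Hölder's inequality $\|G\|_{L^2}^3\le\|G\|_{L^1}\|G\|_{L^4}^2$ finishes the proof. ∎

**Lemma C.3** (Srebro et al., 2010, Theorem 1, for the square loss). *Suppose $f$ and all $h\in\mathcal H$ are bounded by $b$ in absolute value. Let $\mathfrak R_n=\sup_{t_1,\dots,t_n}\mathbb E\sup_{h\in\mathcal H}|\frac1n\sum_i\epsilon_ih(t_i)|$. With probability at least $1-\eta$, all $h\in\mathcal H$ satisfy*
$$\|h-f\|^2\le C\Big(\|h-f\|_n^2+\mathfrak R_n^2\ln^3n+\frac{b^2\ln(1/\eta)}n\Big),$$
*where $C$ is an absolute constant.*
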